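# An iterative sparse Laplacian algorithm that learns its graph and competes with the permutation oracle

Claude

*Autonomous unpublished manuscript*

For sparse regression under a restricted eigenvalue condition, Chen and Yang state the bound $q\log p/n$ for the squared $l_2$ error of adaptive sparse Laplacian shrinkage. We replace this worst-case bound by one that adapts to the whole distribution of the coefficients. Our estimator alternates between learning a graph by dynamic programming and updating the coefficients by convex programming. Under a weaker restricted eigenvalue condition, its risk is of order at most $\min\{M,\sqrt{MR},\phi R\}+N/n$, plus the squared bias of an optional prespecified graph. Here $M\asymp q\log(ep/q)/n$ is the minimax rate, $\phi$ is the largest eigenvalue on the true support, and $N$ counts the coefficient values that are distinguishable at the noise level. The quantity $R$ is the risk of an oracle that knows the coefficients up to their order and whose noise level is larger by a constant factor. The term $N/n$ cannot be removed.

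**Keywords and phrases:** High-dimensional regression, Learned graph, Adaptive weight, Restricted eigenvalue, Permutation oracle.

## 1. INTRODUCTION

In regression with many correlated predictors, the coefficients often have more structure than sparsity. Genes in one pathway, or assets in one sector, can have nearly equal effects. An estimator that finds these relations has fewer quantities to estimate.

The theory for sparsity alone is well developed. Suppose that $q$ of $p$ coefficients are nonzero and that there are $n$ observations. Bickel, Ritov and Tsybakov [3] proved that the lasso has squared error $O(q\log p/n)$ under a restricted eigenvalue (RE) condition. Bellec, Lecué and Tsybakov [2] reached the minimax rate $q\log(ep/q)/n$. Feng and Zhang [12] obtained $\{q+q_1\log(ep/q)\}/n$ with sorted concave penalties, where $q_1$ counts the weak coefficients. Ndaoud [23] found sharp constants under restricted isometry. None of these bounds falls below $q/n$, the rate of least squares on the true support.

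Relations among coefficients can be encoded in a graph. Huang et al. [18], Hebiri and van de Geer [17] and Li et al. [22] studied graphs that are given or computed from the predictors. Chen and Yang [8] combined a Laplacian penalty with iteratively updated $l_1$ weights in the AdaSLS algorithm. Their Theorem 1 states that, under an RE condition and with high probability,

$$\|\hat\beta-\beta\|_2\le K\sqrt{q\log p/n}.\tag{1}$$

They also suggested updating the graph during the iterations, but (1) shows no gain from doing so.

Two other lines of work learn such structure from the response. Homogeneity pursuit [26, 21] attains the rate $N/n$ when the coefficients take $N$ values that are far enough apart for exact recovery of the groups. Mixed-integer formulations are studied in [27, 1]. Compound decision theory [24, 19, 15] competes with an oracle that knows the empirical distribution of a normal mean vector, and Weinstein et al. [28] used this oracle as a benchmark in regression. Fan et al. [10] proved $o(p)$ empirical Bayes regret for regression with $n\asymp p$; see also [11]. Han and Zhang [16] treated correlated sequence models. We know of no published bound that compares a tractable estimator with this oracle under an RE condition when $p\gg n$.

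This paper gives such a bound for an algorithm that we call Learned Graph Laplacian Shrinkage (LGLS). The bound implies (1) and the rates of [2, 12], and it can be smaller than all of them by a factor of order $q$. It assumes neither ties among the coefficients nor a minimum signal strength.

Section 2 describes the method and its relation to earlier ones. Section 3 states the results, Section 4 works through two examples, and Section 5 is a summary. Proofs are in the Appendix.

## 2. THE LEARNED GRAPH LAPLACIAN SHRINKAGE ESTIMATOR

### 2.1 Model and method

The data follow

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where $X$ is a fixed $n\times p$ matrix whose columns have squared length $n$. Let $S=\{j:\beta_j\ne0\}$ and $q=|S|$, with $1\le q\le p/2$. Put $\tau=\sigma/\sqrt n$.

As in [8], a prespecified graph may enter through its Laplacian $L$. Any fixed positive semidefinite $L$ and any $\lambda_2\ge0$ are allowed, including $\lambda_2=0$. Define

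$$\ell(b)=\frac1{2n}\|y-Xb\|_2^2+\frac{\lambda_2}2b^{\mathrm T}Lb,\qquad Q=\frac{X^{\mathrm T}X}{n}+\lambda_2L,\qquad \|v\|_Q^2=v^{\mathrm T}Qv.$$

The learned graph is a union of cliques. Let $\mathcal G$ be a partition of $\{1,\dots,p\}$, and let $G(j)$ be the block containing $j$. Join every two members of a block $G$ by an edge of weight $1/|G|$. The Laplacian of this graph is the projection $L_{\mathcal G}=I-P_{\mathcal G}$, where $P_{\mathcal G}$ replaces each entry by its block mean. We attach to $\mathcal G$ an entropy and a weighted $l_1$ norm,

$$H(\mathcal G)=\sum_{j=1}^p\log\frac p{|G(j)|},\qquad \|u\|_{\mathcal G}=\sum_{G\in\mathcal G}\sum_{i=1}^{|G|}\sqrt{\log(e|G|/i)}\;|u_G|_{(i)},$$

where $|u_G|_{(i)}$ is the $i$th largest absolute entry of $u$ in $G$.

The algorithm uses $\sigma$ and a lower bound $\kappa\in(0,1]$ on the restricted eigenvalue. Set

$$\lambda=A\tau/\kappa,\qquad s=8\lambda,$$

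where $A$ is a numerical constant. The proofs use $A=25000$, which we have not tried to optimize.

**Step 1:** Set $\hat\beta^{[0]}=0$ and $r_0=2\|y\|_2/\sqrt{n\kappa}$. Let $r_m=2^{-m}r_0$ and start from $m=0$.

**Step 2:** If $r_m\le\tau$, return $\hat\beta=\hat\beta^{[m]}$. Otherwise choose

$$\mathcal G_m\in\arg\min_{\mathcal G}\big\{\hat\beta^{[m]\mathrm T}L_{\mathcal G}\hat\beta^{[m]}+\lambda^2H(\mathcal G)\big\}.\tag{2}$$

**Step 3:** Form the convex set

$$\mathcal C_m=\big\{b:\ \|b-\hat\beta^{[m]}\|_2\le r_m,\ \ \lambda\|L_{\mathcal G_m}b\|_{\mathcal G_m}\le50r_m^2\big\}.$$

If it is empty, put $\hat\beta^{[m+1]}=\hat\beta^{[m]}$. Otherwise choose

$$\hat\beta^{[m+1]}\in\arg\min\Big\{\|b\|_1:\ b\in\mathcal C_m,\ \ \ell(b)\le\min_{\mathcal C_m}\ell+\kappa r_m^2/32\Big\}.\tag{3}$$

**Step 4:** Increase $m$ by one and go to Step 2.

Ties are broken by any measurable rule. There are at most $1+\log_2\max\{1,r_0/\tau\}$ iterations. Step 3 consists of two second-order cone programs of polynomial size, which we take to be solved exactly.

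### 2.2 Construction of adjacency matrix

Problem (2) ranges over all partitions, but it can be solved in $O(p^2)$ operations. Take a minimizer and hold its block sizes and block means fixed. By the rearrangement inequality, assigning the sorted entries to the sorted means does not increase the sum of squares. Recomputing the means does not increase it either, and the entropy is unchanged. So some minimizer consists of intervals in the sorted order.

Let $\mathrm{SS}(i,k)$ be the centered sum of squares of the sorted entries $i+1,\dots,k$. The minimum in (2) is $f(p)$, where $f(0)=0$ and

$$f(k)=\min_{0\le i<k}\Big\{f(i)+\mathrm{SS}(i,k)+\lambda^2(k-i)\log\frac p{k-i}\Big\}.$$

### 2.3 Comparison

LGLS keeps the plan of [8], in which weights and a graph are revised along with the estimate. It does not keep the weights $w_j=1/|\hat\beta_j|$. The proof of (1) in [8] treats these as bounded on $S$, and that can fail for small coefficients.

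To see this, take $X^{\mathrm T}X/n=I$, $\lambda_2=0$ and the penalty level $\lambda_1=4\sigma\sqrt{\log p/n}\to0$ of [8], with $p\to\infty$. A nonzero coordinate $b_j$ of a fixed point satisfies

$$|X_j^{\mathrm T}y/n|=|b_j|+\lambda_1/|b_j|\ge2\sqrt{\lambda_1}.$$

If $\beta_j=\sqrt{\lambda_1}$ on $S$, then zero is the only fixed point with probability tending to one. Its error $\sqrt{q\lambda_1}$ is of larger order than (1).

The separate parts of LGLS have earlier sources:

- Criterion (2) is entropy-constrained quantization [9], solved by Fisher's method for grouping on a line [13]. Building a fusion graph from a sorted estimate is the idea of Ke, Fan and Wu [21].
- The weights inside a block are of SLOPE type [4, 2].
- Minimizing the $l_1$ norm over well-fitting vectors follows the Dantzig selector [7]. Geometrically decreasing radii or thresholds appear in [20, 23].

The new part is the analysis. It controls the conditional entropies between the learned partition and a reference partition, so the graph never has to be recovered exactly.

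## 3. THEORETICAL RESULTS

All results are nonasymptotic. From here on, $K$ denotes a numerical constant that may change between occurrences.

**Condition 1.** *For every $v$ with $\|v_{S^c}\|_1\le\|v_S\|_1$, we have $\|v\|_Q^2\ge\kappa\|v\|_2^2$.*

Chen and Yang impose this inequality on $X^{\mathrm T}X/n$ over the cone $\|v_{S^c}\|_1\le\kappa_0\|v_S\|_1$. Their condition implies ours for every $\kappa_0\ge1$. No guarantee is possible for $\kappa_0<1$: with $p=2$ and two identical columns, both one-point supports then satisfy the condition.

We place no restriction on $\lambda_2$. The prespecified graph contributes the bias

$$B=\lambda_2\|L\beta\|_2/\kappa,$$

which is zero if $\lambda_2=0$ or $L\beta=0$.

Call $\theta\in\mathbb R^p$ *separated* if any two distinct values among its entries differ by at least $s$. Let $\mathcal G_\theta$ be its partition into level sets and $N(\theta)$ the number of these sets. Let $\Delta_j$ be the distance from $\theta_j$ to the nearest other value, with $\Delta_j=\infty$ if there is none. Define

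$$W(\theta)=\sum_{j=1}^pe^{-\Delta_j^2/s^2},\qquad D(\theta)=\min\Big\{\frac{\|\beta-\theta\|_Q^2}{\kappa},\ \|\beta-\theta\|_2^2+s\|\beta-\theta\|_{\mathcal G_\theta}\Big\}.$$

The first quantity measures the overlap between neighboring levels, and the second is an approximation error.

**Theorem 1.** *Assume Condition 1. Fix $t>0$ and a separated vector $\theta$ that vanishes outside $S$, and put*

$$\Psi_t(\theta)=D(\theta)+s^2W(\theta)+\frac{\sigma^2\{N(\theta)+t\}}{n\kappa}+B^2.$$

*With probability at least $1-e^{-t}$, all iterates and the output satisfy*

$$\|\hat\beta^{[m]}-\beta\|_2\le2^{-m}r_0+K\sqrt{\Psi_t(\theta)},\qquad \|\hat\beta-\beta\|_2^2\le K\Psi_t(\theta).$$

*Moreover, $\mathbb E\|\hat\beta-\beta\|_2^2\le K\Psi_0(\theta)$.*

The algorithm does not depend on $\theta$, so we may choose the most favorable one.

**Corollary 1.** *Assume Condition 1.*

*(i) Let $q_1$ be the number of indices with $0<|\beta_j|<s\sqrt{\log(ep/q)}$. With probability at least $1-e^{-t}$,*

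$$\|\hat\beta-\beta\|_2^2\le K\Big[\frac{\sigma^2\{q+q_1\log(ep/q)+t\}}{n\kappa^2}+B^2\Big].$$

*(ii) Suppose $\beta$ takes $N$ values, and each value $c$, of multiplicity $n_c$, is at distance at least $s\sqrt{\log(en_c/\kappa)}$ from the others. Then*

$$\mathbb E\|\hat\beta-\beta\|_2^2\le K\Big\{\frac{\sigma^2N}{n\kappa}+B^2\Big\}.$$

The assumption on $\lambda_2$ in Theorem 1 of [8] gives $B\le4\sigma\kappa^{-1}\sqrt{q\log p/n}$. Part (i) with $t=q\log p$ therefore yields (1) for LGLS. When $B=0$, it also gives the rates of [2, 12].

In part (ii), the gap around a value grows only logarithmically with its own multiplicity. For comparison, the guarantee for the basic method of [21] asks for gaps of order at least $\max_c\sqrt{n_c\log p/n}$.

We now turn to arbitrary $\beta$. For a permutation $\pi$, define $\beta^\pi$ by $\beta^\pi_{\pi(j)}=\beta_j$. Let $X'$ be any matrix with $p$ columns of squared length $n$. The risk of the *permutation oracle* is

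$$R=\inf_{\tilde\beta}\frac1{p!}\sum_\pi\mathbb E\big\|\tilde\beta(X'\beta^\pi+\epsilon')-\beta^\pi\big\|_2^2,\qquad \epsilon'\sim N(0,4ns^2I).\tag{4}$$

The infimum is over all measurable rules, so the oracle knows every coefficient value and its multiplicity and has unlimited computing power. Its noise level is $16A\sigma/\kappa$.

One may take $X'=X$. One may also give the oracle the orthogonal design $X'=\sqrt nI_p$, even when $p>n$. In that case $R$ is at most the classical compound decision benchmark $\inf_f\sum_j\mathbb E\{f(\beta_j+2sZ)-\beta_j\}^2$, where $Z\sim N(0,1)$.

Let $M=s^2q\log(ep/q)$ and $\phi=\Lambda_{\max}(Q_{SS})$. Let $N_\beta\le q+1$ be the largest number of entries of $\beta$ that are pairwise at least $s$ apart. Our main result is the following.

**Theorem 2.** *Assume Condition 1. For every choice of $X'$ in (4),*

$$\mathbb E\|\hat\beta-\beta\|_2^2\le K\Big[\min\Big\{M,\ \sqrt{MR},\ \frac\phi\kappa R\Big\}+\frac{\sigma^2N_\beta}{n\kappa}+B^2\Big].$$

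Suppose $B=0$ and $\kappa$ is fixed. If $\phi$ is bounded, LGLS matches the oracle up to constant factors in risk and noise level, with a remainder free of logarithms. Whatever the size of $\phi$, its risk is $o(M)$ as soon as $R+\tau^2N_\beta=o(M)$.

The remainder is the price of not knowing the values.

**Proposition 1.** *Assume Condition 1 with $\lambda_2=0$. Split $S$ into $k$ nonempty sets, and let the columns of $U$ be their indicators scaled to unit length. Let $\Theta_\Delta$ consist of the vectors $U\alpha$ whose $k$ levels and zero are pairwise at least $\Delta$ apart. For every $\Delta>0$,*

$$\inf_{\tilde\beta}\sup_{\beta\in\Theta_\Delta}\mathbb E\|\tilde\beta-\beta\|_2^2\ge\frac{\sigma^2}n\operatorname{tr}\{(U^{\mathrm T}QU)^{-1}\}\ge\frac{\sigma^2k}{n\phi}.$$

On $\Theta_\Delta$ we have $N_\beta=k+1$ once $\Delta\ge s$. For $X'=\sqrt nI_p$, rounding to the nearest value shows that $R\to0$ uniformly on $\Theta_\Delta$ as $\Delta\to\infty$. So the remainder in Theorem 2 cannot be dropped. For the equicorrelated design $Q=\kappa I+(1-\kappa)\mathbf 1\mathbf 1^{\mathrm T}$, the lower bound is at least $\sigma^2(k-1)/(n\kappa)$. The dependence of the remainder on $\kappa$ is therefore also sharp.

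## 4. EXAMPLES

In both examples $\sigma$ and $\kappa$ are fixed and $\lambda_2=0$, so no graph is supplied. Least squares on the true support has risk $\tau^2\operatorname{tr}(Q_{SS}^{-1})\ge\sigma^2q/n$.

**Example 1.** Let the nonzero coefficients take finitely many fixed values, as in the simulations of [8], and let $\log p=o(n)$. Corollary 1(ii) gives risk $O(1/n)$, whereas (1) gives $O(q\log p/n)$ and [12] gives $O(q/n)$. Exact ties are not needed. If such a vector is perturbed by any $d$ supported on $S$, Theorem 1 gives risk $O(1/n+\phi\|d\|_2^2)$.

**Example 2.** Let half of the nonzero coefficients equal $a$ and half equal $a+\Delta$. Take $a\ge s\sqrt{\log p}$ and $\Delta=s\sqrt{\alpha\log q}$, with $\alpha\in(0,1)$ fixed and $q\to\infty$. Then $W(\beta)\le1+q^{1-\alpha}$, and Theorem 1 with $\theta=\beta$ gives

$$\mathbb E\|\hat\beta-\beta\|_2^2=O(q^{1-\alpha}/n).$$

For small $\alpha$ we have $\Delta\le\tau\sqrt{\log q}$. The two groups then cannot be recovered exactly even under an orthogonal design, because their observations interleave with probability tending to one. Guarantees that rest on exact recovery do not apply, yet the gain over $q/n$ is polynomial.

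## 5. SUMMARY

We have replaced the bound $q\log p/n$ by an oracle inequality that reflects the distribution of the coefficients. It holds under an RE condition at the true support alone, for an estimator computed by a logarithmic number of dynamic and convex programs. The iterates approach the final accuracy geometrically, and the remainder term is optimal.

The result has limits. Unlike AdaSLS, LGLS needs a lower bound on the restricted eigenvalue, as concave penalties do in the choice of their concavity. The constant $A$ is too large to guide practice, and we report no numerical experiments. We have not determined whether a tractable estimator can avoid the factor $\phi$ or reduce the noise inflation in (4).

## APPENDIX

For partitions $\mathcal F$ and $\mathcal G$, define the conditional entropy

$$H(\mathcal F\mid\mathcal G)=\sum_{j=1}^p\log\frac{|G(j)|}{|F(j)\cap G(j)|}\ge0.$$

Directly from the definitions,

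$$H(\mathcal G)-H(\mathcal F)=H(\mathcal G\mid\mathcal F)-H(\mathcal F\mid\mathcal G).\tag{5}$$

The norm $\|\cdot\|_{\mathcal G}$ is invariant under permutations within blocks, and $P_{\mathcal G}$ is an average of such permutations. Hence

$$\|L_{\mathcal G}u\|_{\mathcal G}\le2\|u\|_{\mathcal G}.\tag{6}$$

**Lemma 1.** *Let $\mathcal F$ and $\mathcal G$ be partitions and let $u\in\mathbb R^p$.*

*(a) If $u$ has at most $k$ nonzero entries, where $1\le k\le p$, then $\|u\|_{\mathcal G}\le\sqrt{k\log(e^2p/k)}\,\|u\|_2$. If $J$ is a nonempty subset of a block $G$, then $\|\mathbf 1_J\|_{\mathcal G}\le|J|\sqrt{\log(e^2|G|/|J|)}$.*

*(b) $\|u\|_{\mathcal G}\le\|u\|_{\mathcal F}+\sqrt{H(\mathcal F\mid\mathcal G)}\,\|u\|_2$.*

*(c) If $u$ is constant on the blocks of $\mathcal F$, then $\|L_{\mathcal G}u\|_{\mathcal G}\le4\sqrt{H(\mathcal F\mid\mathcal G)}\,\|L_{\mathcal G}u\|_2$.*

*Proof.* (a) Since $k!\ge(k/e)^k$, the squares of the $k_G$ largest weights in $G$ sum to at most $k_G\log(e^2|G|/k_G)$. If $\sum_Gk_G\le k$, the log-sum inequality and the monotonicity of $x\log(e^2p/x)$ on $(0,p]$ bound the total by $k\log(e^2p/k)$. Both claims follow by Cauchy–Schwarz.

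(b) Let $\mathcal J$ be the common refinement of $\mathcal F$ and $\mathcal G$, and order all indices by decreasing $|u_j|$. An index of rank $i$ in a cell $J\subset G$ has rank at least $i$ in $G$. Its $\mathcal G$-weight is therefore at most

$$\sqrt{\log(e|J|/i)}+\sqrt{\log(|G|/|J|)}.$$

Cauchy–Schwarz gives $\|u\|_{\mathcal G}\le\|u\|_{\mathcal J}+\sqrt{H(\mathcal F\mid\mathcal G)}\,\|u\|_2$.

All weights are at least one. For $x\ge1$, a block of size $k$ has exactly $\lfloor ke^{1-x^2}\rfloor$ weights that are at least $x$. A sum of floors is at most the floor of the sum. So within each $F\in\mathcal F$, the $i$th largest $\mathcal J$-weight is at most the $i$th largest $\mathcal F$-weight. The rearrangement inequality gives $\|u\|_{\mathcal J}\le\|u\|_{\mathcal F}$.

(c) The vector $z=L_{\mathcal G}u$ has a constant value $z_J$ on each cell of $\mathcal J$, and it sums to zero on each $G$. Fix $G$ and a largest cell $J_0\subset G$. Then $|J_0||z_{J_0}|\le\sum_{J\ne J_0}|J||z_J|$, where the sum is over cells in $G$. By (a), and because $J_0$ has the smallest logarithmic factor, the contribution of $G$ to $\|z\|_{\mathcal G}$ is at most

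$$2\sum_{J\ne J_0}|J||z_J|\sqrt{\log(e^2|G|/|J|)}.$$

In this sum $|G|/|J|\ge2$, so $\log(e^2|G|/|J|)\le4\log(|G|/|J|)$. Sum over $G$ and apply Cauchy–Schwarz. □

**Lemma 2.** *If $\theta$ is separated, then every partition $\mathcal G$ satisfies*

$$H(\mathcal G_\theta\mid\mathcal G)\le8\|L_{\mathcal G}\theta\|_2^2/s^2+W(\theta).$$

*Proof.* For each value $c$ of $\theta$, let $\Delta_c$ be its distance to the other values and put $\eta_c=e^{-\Delta_c^2/s^2}\le1/e$. For real $x$, define

$$f_c(x)=\exp\{-\eta_c-8(c-x)^2/s^2\}.$$

Let $c_0$ be a value nearest to $x$, and write $\eta=\eta_{c_0}$. Every other value has $|c-x|\ge|c-c_0|/2$. On each side of $c_0$, successive values lie at distances at least $\Delta_{c_0}+ks$ for $k=0,1,\dots$, and $(\Delta_{c_0}+ks)^2\ge\Delta_{c_0}^2+2ks^2$. Therefore

$$\sum_cf_c(x)\le e^{-\eta}+2\eta^2\sum_{k\ge0}e^{-4k}\le1-\eta+2.6\eta^2\le1.$$

Now let $x$ be the mean of $\theta$ on a block $G$, and let $n_c$ count the entries in $G$ equal to $c$. Gibbs' inequality gives

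$$\sum_cn_c\log\frac{|G|}{n_c}\le-\sum_cn_c\log f_c(x)=\sum_{j\in G}\Big\{\eta_{\theta_j}+\frac{8(\theta_j-x)^2}{s^2}\Big\}.$$

Sum over $G$. □

The next lemma is a block version of the noise bound in [2, Theorem 4.1]. It uses two published facts about a standard normal vector $g$.

- *Gaussian correlation* [25]. For finitely many closed convex sets $\mathcal A_i$ that are symmetric about the origin, $P(g\in\bigcap_i\mathcal A_i)\ge\prod_iP(g\in\mathcal A_i)$.
- *Gaussian concentration* [5, Theorem 5.6]. If $f$ is 1-Lipschitz and $x\ge0$, then $P\{f(g)-\mathbb Ef(g)\ge x\}\le e^{-x^2/2}$.

**Lemma 3.** *Fix a partition $\mathcal F$ with $N$ blocks. With probability at least $1-e^{-t}$, for all $u\in\mathbb R^p$ and all $a$ that are constant on the blocks of $\mathcal F$,*

$$|\epsilon^{\mathrm T}X(a+u)|/n\le2\tau\|u\|_{\mathcal F}+4\tau\sqrt{N+t}\,\|a+u\|_Q.$$

*Proof.* Write $g=\epsilon/\sigma$, $\bar X=X/\sqrt n$ and $v=a+u$. The left side equals $\tau|g^{\mathrm T}\bar Xv|$. Let $\Pi$ be the orthogonal projection onto the range of $\bar XP_{\mathcal F}$, which has dimension at most $N$. Put $\xi(g)=\bar X^{\mathrm T}(I-\Pi)g$. Each $\xi_j$ is centered normal with variance at most one, so $\mathbb Ee^{\xi_j^2/4}\le\sqrt2$.

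Consider the $N+1$ sets

$$\{g:\|\Pi g\|_2^2\le2N\},\qquad\Big\{g:\sum_{j\in F}e^{\xi_j(g)^2/4}\le e|F|\Big\}\quad(F\in\mathcal F).$$

They are closed, convex and symmetric. By Markov's inequality, each has probability at least $1/e$. Their intersection $\mathcal A$ thus has probability at least $e^{-2N}$.

For $g'\in\mathcal A$, the $i$th largest $|\xi_j(g')|$ in $F$ is at most $2\sqrt{\log(e|F|/i)}$. Since $(I-\Pi)\bar Xa=0$,

$$|g'^{\mathrm T}\bar Xv|=|(\Pi g')^{\mathrm T}\bar Xv+\xi(g')^{\mathrm T}u|\le\sqrt{2N}\,\|\bar Xv\|_2+2\|u\|_{\mathcal F}.$$

Let $\delta(g)$ be the distance from $g$ to $\mathcal A$. Concentration applied to $-\delta$ gives $e^{-2N}\le P(\delta=0)\le e^{-(\mathbb E\delta)^2/2}$, so $\mathbb E\delta\le2\sqrt N$. Hence $\delta\le2\sqrt N+\sqrt{2t}$ with probability at least $1-e^{-t}$.

Take $g'$ to be the point of $\mathcal A$ nearest to $g$. Replacing $g'$ by $g$ in the last display adds at most $\delta\|\bar Xv\|_2$. Finally, $(2+\sqrt2)\sqrt N+\sqrt{2t}\le4\sqrt{N+t}$ and $\|\bar Xv\|_2\le\|v\|_Q$. □

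*Proof of Theorem 1.* Put $\mathcal F=\mathcal G_\theta$ and work on the event of Lemma 3. Take $\gamma=\theta$ if the first term attains the minimum in $D(\theta)$, and $\gamma=\beta$ otherwise. In both cases $\gamma$ vanishes outside $S$. Define

$$d=\gamma-\theta,\qquad\omega=\|\beta-\gamma\|_Q+4\tau\sqrt{N(\theta)+t},$$

$$\rho^2=\lambda^2W(\theta)+\|d\|_2^2+\lambda\|d\|_{\mathcal F}+96\omega^2/\kappa+(192B)^2.$$

Condition 1 gives $\|\beta-\gamma\|_2^2\le\|\beta-\gamma\|_Q^2/\kappa$. Hence

$$\rho^2+\|\beta-\gamma\|_2^2\le K\Psi_t(\theta).\tag{7}$$

*A lower bound on the loss.* We have $\nabla\ell(\gamma)=Q(\gamma-\beta)-X^{\mathrm T}\epsilon/n+\lambda_2L\beta$. For $v=a+u$ as in Lemma 3, it follows that

$$\ell(\gamma+v)-\ell(\gamma)\ge\tfrac12\|v\|_Q^2-\omega\|v\|_Q-2\tau\|u\|_{\mathcal F}-\kappa B\|v\|_2.$$

Suppose that

$$r\ge\rho,\qquad\|v\|_2\le2r,\qquad\lambda\|u\|_{\mathcal F}\le130r^2.\tag{8}$$

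Then each of $\omega^2$, $2\tau\|u\|_{\mathcal F}$ and $\kappa B\|v\|_2$ is at most $\kappa r^2/96$. For the second, this uses $A\ge260\cdot96$. Since $\omega\|v\|_Q\le\|v\|_Q^2/4+\omega^2$, (8) implies

$$\ell(\gamma+v)-\ell(\gamma)\ge\tfrac14\|v\|_Q^2-\kappa r^2/32.\tag{9}$$

We next show that each iteration contracts:

$$r_m\ge\rho\ \text{ and }\ \|\hat\beta^{[m]}-\gamma\|_2\le r_m\quad\Longrightarrow\quad\|\hat\beta^{[m+1]}-\gamma\|_2\le r_m/2.\tag{10}$$

Assume the left side, and write $r=r_m$, $b=\hat\beta^{[m]}$ and $\mathcal G=\mathcal G_m$. Then $\|b-\theta\|_2\le2r$.

*The learned graph is close to $\mathcal F$.* Put

$$x=\|L_{\mathcal G}b\|_2,\qquad h=\lambda^2H(\mathcal G\mid\mathcal F),\qquad h'=\lambda^2H(\mathcal F\mid\mathcal G).$$

Compare $\mathcal G$ with $\mathcal F$ in (2). Using (5) and $\|L_{\mathcal F}b\|_2=\|L_{\mathcal F}(b-\theta)\|_2\le2r$, we get $x^2+h\le4r^2+h'$. Lemma 2 with $s=8\lambda$ gives

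$$h'\le(x+2r)^2/8+r^2\le x^2/4+2r^2.$$

Thus $3x^2/4+h\le6r^2$, and consequently

$$\sqrt h\le3r,\qquad\sqrt{h'}\le2r,\qquad\|L_{\mathcal G}\theta\|_2\le x+2r\le5r.$$

*The vector $\gamma$ belongs to $\mathcal C_m$.* Apply Lemma 1(c) to $\theta$, and apply (6) and Lemma 1(b) to $d$. This gives

$$\lambda\|L_{\mathcal G}\gamma\|_{\mathcal G}\le4\sqrt{h'}\,\|L_{\mathcal G}\theta\|_2+2\big(\lambda\|d\|_{\mathcal F}+\sqrt{h'}\,\|d\|_2\big)\le46r^2.$$

*The update halves the radius.* For any $b'\in\mathcal C_m$, the vector $v=b'-\gamma$ has $\|v\|_2\le2r$ and $\lambda\|L_{\mathcal G}v\|_{\mathcal G}\le100r^2$. Write $v=a+u$ with

$$a=P_{\mathcal F}P_{\mathcal G}v,\qquad u=L_{\mathcal F}P_{\mathcal G}v+L_{\mathcal G}v.$$

Lemma 1(c) and (b), with the roles of the two partitions exchanged, give

$$\lambda\|u\|_{\mathcal F}\le4\sqrt h\,\|v\|_2+100r^2+\sqrt h\,\|v\|_2\le130r^2.$$

So (9) holds for every $b'\in\mathcal C_m$. In particular $\ell(\gamma)\le\min_{\mathcal C_m}\ell+\kappa r^2/32$, which makes $\gamma$ feasible in (3).

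Now take $v=\hat\beta^{[m+1]}-\gamma$. Then $\|\gamma+v\|_1\le\|\gamma\|_1$, and so $\|v_{S^c}\|_1\le\|v_S\|_1$. Also $\ell(\gamma+v)\le\ell(\gamma)+\kappa r^2/32$. Condition 1 and (9) yield $\kappa\|v\|_2^2\le\|v\|_Q^2\le\kappa r^2/4$. This proves (10).

*The start and the end of the iteration.* If $\|\gamma\|_2\ge\rho$, apply (9) with $r=\|\gamma\|_2$, $a=-\theta$ and $u=-d$. Since $\ell(\gamma)\ge0$, Condition 1 gives

$$\|y\|_2^2/(2n)=\ell(0)\ge\kappa\|\gamma\|_2^2/8.$$

Hence $\|\hat\beta^{[0]}-\gamma\|_2\le\max\{r_0,\rho\}$ in all cases.

Let $m_*$ be the first index with $r_{m_*}<\rho$. By (10), every iterate with $m\le m_*$ is within $\max\{r_m,\rho\}$ of $\gamma$. Iteration $m$ always moves the estimate by at most $r_m$, so the later moves total at most $2r_{m_*}<2\rho$. Thus all iterates satisfy

$$\|\hat\beta^{[m]}-\gamma\|_2\le\max\{r_m,3\rho\}.$$

At termination $r_m\le\tau\le\rho$. Together with (7), this proves both probability bounds. Integrating over $t$ gives the bound in expectation. □

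*Proof of Corollary 1.* (i) Put $T=s\sqrt{\log(ep/q)}$ and $V=q+q_1\log(ep/q)$. Set $\theta_j=0$ if $|\beta_j|<T$. Otherwise round $|\beta_j|$ down to $\{T,T+s,T+2s,\dots\}$ and keep its sign. Then $\theta$ is separated, $N(\theta)\le q+1$, and

$$W(\theta)\le pe^{-T^2/s^2}+q/e\le q,\qquad\|\beta-\theta\|_2^2\le s^2V.$$

On the zero level of $\theta$, the vector $\beta-\theta$ has $q_1$ nonzero entries. If $q_1\ge1$, then

$$q_1\log(e^2p/q_1)=q_1\log(ep/q)+q_1\log(eq/q_1)\le V.$$

By Lemma 1(a), this level contributes at most $sV$ to $\|\beta-\theta\|_{\mathcal G_\theta}$. The other levels have total size at most $q$, and the entries of $\beta-\theta$ there are at most $s$ in absolute value. They contribute at most $\sqrt2\,sq$. So $D(\theta)\le Ks^2V$, and Theorem 1 applies.

(ii) Take $\theta=\beta$. Then $D(\theta)=0$ and $s^2W(\theta)\le s^2\kappa N\le K\tau^2N/\kappa$. □

*Proof of Theorem 2.* We turn an arbitrary rule for the oracle into a separated vector $\theta$. Fix a rule $\tilde\beta$ in (4) with finite average risk $\bar R$. Let

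$$R_j(\pi)=\mathbb E_\pi(\tilde\beta_{\pi(j)}-\beta_j)^2,$$

and let $R_j$ be its average over $\pi$. Then $\sum_jR_j=\bar R$.

*An inequality between the individual risks.* We use the constrained risk argument of Brown and Low [6]. Fix $i\ne j$, put $\delta=|\beta_i-\beta_j|$, and let $\pi'=\pi\circ(i\ j)$. Then $\|X'(\beta^\pi-\beta^{\pi'})\|_2^2\le4n\delta^2$, so

$$\mathbb E_{\pi'}(dP_\pi/dP_{\pi'})^2\le e^{\delta^2/s^2}.$$

For the statistic $\psi=\tilde\beta_{\pi(i)}=\tilde\beta_{\pi'(j)}$, Cauchy–Schwarz gives

$$\delta\le\mathbb E_\pi|\psi-\beta_i|+\mathbb E_\pi|\psi-\beta_j|\le\sqrt{R_i(\pi)}+e^{\delta^2/(2s^2)}\sqrt{R_j(\pi')}.$$

Averaging over $\pi$ and using Jensen's inequality, we obtain

$$|\beta_i-\beta_j|\le\sqrt{R_i}+e^{(\beta_i-\beta_j)^2/(2s^2)}\sqrt{R_j}.\tag{11}$$

*Construction of $\theta$.* Let $j_0$ minimize $R_j$ over $S^c$, and replace every $R_j$ by $\max\{R_j,R_{j_0}\}$. This preserves (11). Because $q\le p-q$, the new values sum to at most $2\bar R$. Define

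$$\nu_j=s\sqrt{\max\{1,\log(s^2/(4R_j))\}}\in[s,\infty].$$

Beginning with $j_0$, repeatedly choose as a center an unassigned index $c$ with smallest $R_c$. Assign to it every unassigned $i$ with $|\beta_i-\beta_c|\le\nu_c$, and set $\theta_i=\beta_c$.

The first step makes $\theta$ vanish outside $S$. The radii of successive centers do not increase, so the values of any two centers are farther apart than either radius. Thus $\theta$ is separated and $N(\theta)\le N_\beta$.

Let $i$ be assigned to $c$. Then $R_c\le R_i$ and $\Delta_i\ge\nu_c$, so $s^2e^{-\Delta_i^2/s^2}\le4R_i$. Put $\delta=|\beta_i-\beta_c|$ and apply (11) with $j=c$.

- If $\delta\le s$, then $\delta\le(1+\sqrt e)\sqrt{R_i}$.
- If $s<\delta\le\nu_c$, then $e^{\delta^2/(2s^2)}\sqrt{R_c}\le s/2<\delta/2$, and so $\delta\le2\sqrt{R_i}$.

In both cases $\delta^2\le8R_i$. Summing over $i$ gives

$$\|\beta-\theta\|_2^2\le16\bar R,\qquad s^2W(\theta)\le8\bar R.$$

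*Conclusion.* The vector $\theta$ is nonrandom, and $\beta-\theta$ is supported on $S$. By the definition of $\phi$ and Lemma 1(a),

$$D(\theta)\le\min\big\{16\phi\bar R/\kappa,\ 16\bar R+4\sqrt{2M\bar R}\big\}.$$

Apply Theorem 1, note that $\phi\ge\kappa$, and let $\bar R$ decrease to $R$. This proves the stated bound with $\min\{\phi R/\kappa,\ R+\sqrt{MR}\}$ in place of the minimum. Corollary 1(i), integrated over $t$, proves it with $M$ in that place. Since $\min\{M,R+\sqrt{MR}\}\le2\min\{M,\sqrt{MR}\}$, the theorem follows. □

*Proof of Proposition 1.* Let $\mu_1,\dots,\mu_k\in[\kappa,\phi]$ be the eigenvalues of $U^{\mathrm T}QU$. In an orthonormal eigenbasis, the model reduces by sufficiency to independent observations $N(\alpha_i,\tau^2/\mu_i)$ under squared Euclidean loss. In these coordinates, $\Theta_\Delta$ contains cubes of arbitrarily large half-width $w$.

On such a cube, take a product of squared-cosine priors, each with Fisher information $\pi^2/w^2$. The van Trees inequality [14] bounds the Bayes risk of each coordinate below by the reciprocal of the sum of the data and prior informations. The total risk is therefore at least $\sum_i(\mu_i/\tau^2+\pi^2/w^2)^{-1}$. Let $w\to\infty$. □
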